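\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\calclayout

\newtheorem{theo}{Theorem}
\newtheorem{corr}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\C}{\mathfrak{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cl}{\mathrm{cl}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Entropy bounds under several constraints]{How far several constraints can improve the optimal continuity bound for the von Neumann entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Becker, Datta, Jabbour and Shirokov found the optimal semicontinuity and continuity bounds for the von Neumann entropy under one energy constraint. We determine how far these bounds can be improved under $k$ constraints, given by positive operators that need not commute and whose sum satisfies the Gibbs hypothesis. Applied to the best linear combination of the constraints, their semicontinuity bound is optimal for all distances and energies if and only if the upper joint numerical range of the operators is convex. This gives the exact modulus of semicontinuity for any three constraints and for any number of simultaneously diagonal ones. It also gives the exact modulus of continuity in these cases at small distances, if each operator satisfies the Gibbs hypothesis and some feasible state has infinite rank.

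Four constraints suffice to beat the bound. For strictly feasible constraints with polynomially growing spectrum, the gain at trace distance $\eps$ is at most $\eps\log\lfloor\sqrt k\rfloor+o(\eps)$, and we construct examples attaining this. For the Shannon entropy $\lfloor\sqrt k\rfloor$ is replaced by $k$, so the classical and quantum moduli can already differ for two constraints. Finally, on every compact convex set of states on which the entropy is finite and continuous, the best single energy constraint gives the modulus of semicontinuity to within $h(\eps)+\eps\log(1/\eps)$, where $h$ is the binary entropy. This is best possible for every $\eps$.
\end{abstract}

\maketitle

\section{Introduction}

Continuity bounds for the von Neumann entropy $S$ convert an error in trace distance into an error in entropy. In finite dimensions the first such bound is due to Fannes \cite{Fannes} and the sharp one to Audenaert \cite{Aud}. In infinite dimensions the states have to be restricted, usually to a set
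\[
\C_{H,E}=\{\rho\,|\,\Tr H\rho\le E\},
\]
where $H$ satisfies the Gibbs hypothesis. The entropy is continuous there \cite{W}, and Winter \cite{Win} made this quantitative. Building on Sason's coupling argument \cite{Sason}, Becker, Datta and Jabbour \cite{BDJ} obtained the sharp bound at small distances. Becker, Datta, Jabbour and Shirokov \cite{BDJS} then obtained it at all distances. Later work includes refinements that depend on the spectrum of a given state \cite{Sh-PM}, the choice of the best Hamiltonian for a given state \cite{Sh-OH}, and the sharp bound for the conditional entropy in finite dimensions \cite{Berta}.

Often several mean values are bounded at once: the energies of individual modes, the kinetic and the potential energy, or the energy and further charges. The bound of \cite{BDJS} can then be applied to any positive linear combination of the constraints, and the combination can be optimized. We ask how much this procedure loses.

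For the maximal entropy it loses nothing, by convex duality. The quantity $S(\rho)-S(\sigma)$, however, is a difference of concave functions. Moreover, the proof in \cite{BDJS} rearranges both states along the eigenbasis of $H$, and its extremal $\sigma$ is the ground state. Several operators generally have no common eigenbasis or ground state. Even commuting ones may order the levels differently.

We show that nothing is lost for up to three constraints, that something can be lost for four, and that the size of the loss is governed by $\lfloor\sqrt k\rfloor$. The proofs cut the spectrum of a state at a certain level. The optimized bound of \cite{BDJS} depends only on the part below the cut. The part above the cut can therefore be exchanged for an operator of smaller rank, as long as no mean energy increases.

Several ingredients are known. The cut is the reverse water-filling of Erokhin \cite{Ero}, which gives the Fano inequality of Ho and Verd\'u \cite{HV}. A similar cut describes Shirokov's optimal Hamiltonian for a single state \cite{Sh-OH}. The state of least entropy near a given one was found in \cite{HY,HD}. The rank reduction is that of Barvinok and Pataki \cite{Bar,Pat}; see Weis and Shirokov \cite{WS} for related results on two energy constraints. We are not aware of earlier optimal continuity bounds under several general mean-value constraints.

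\medskip
\noindent\textbf{Plan of the paper and overview of the results}:
\begin{itemize}
\item Section~\ref{sec:pre} fixes the notation and recalls the bound of \cite{BDJS}.
\item Section~\ref{sec:main} contains (i) a necessary and sufficient condition for that bound to remain optimal (Theorem~\ref{T1}), with its consequence for continuity bounds (Corollary~\ref{C1}); (ii) the size of the largest possible improvement (Theorem~\ref{T2}); (iii) a separation between the Shannon and von Neumann entropies (Theorem~\ref{T3}).
\item Section~\ref{sec:proofs} establishes some spectral estimates and then proves the main results.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

Hilbert spaces are complex and separable, and logarithms are natural. Put $\eta(x)=-x\log x$ and $h(x)=\eta(x)+\eta(1-x)$. We write $S(\rho)=\Tr\eta(\rho)$ for a state and $S(p)=\sum_j\eta(p_j)$ for a probability distribution. The \emph{spectrum} of a state is the sequence $p_0\ge p_1\ge\dots$ of its eigenvalues, padded with zeros if necessary, so $p_0=\|\rho\|$. If $w$ majorizes $p$, written $w\succ p$, then $S(w)\le S(p)$. We use the standard eigenvalue inequalities of Ky Fan, Weyl and Mirsky, and interlacing \cite{Bha,Sim}.

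A \emph{Hamiltonian} is a positive self-adjoint operator on a closed subspace. As in \cite{BDJS}, it need not be densely defined. We identify it with its lower semicontinuous quadratic form, which takes values in $[0,+\infty]$, and sums are sums of forms. The function $\rho\mapsto\Tr H\rho$ is affine and lower semicontinuous. The \emph{Gibbs hypothesis} is the condition
\begin{equation}\label{gibbs}
\Tr\e^{-\beta H}<+\infty\quad\text{for all }\beta>0 .
\end{equation}
Under \eqref{gibbs}, $H$ has eigenvalues $h_0\le h_1\le\dots$, which we continue by $+\infty$ if the domain is finite-dimensional. The set $\C_{H,E}$ is then compact \cite{Hol}, and $S$ is finite and continuous on it \cite{W}. Let $F_H(E)$ be the maximum of $S$ on $\C_{H,E}$.

For a nonempty set $\C$ of states of finite entropy and $\eps\in(0,1]$, the moduli of \emph{semicontinuity} and \emph{continuity} are
\begin{align*}
\Delta_\C(\eps)&=\sup\{S(\rho)-S(\sigma)\,|\,\rho\in\C,\ \sigma\text{ any state},\ \tfrac12\|\rho-\sigma\|_1\le\eps\},\\
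\Omega_\C(\eps)&=\sup\{S(\rho)-S(\sigma)\,|\,\rho,\sigma\in\C,\ \tfrac12\|\rho-\sigma\|_1\le\eps\}.
\end{align*}
For the set of all states on $\mathbb C^d$, both are equal to the Fannes--Audenaert function \cite{Aud}
\[
A_d(\eps)=\begin{cases}h(\eps)+\eps\log(d-1)&\text{if }\eps<1-1/d,\\ \log d&\text{otherwise.}\end{cases}
\]

Write $\kappa_{H,E}$ for $\Delta_{\C_{H,E}}$. Suppose that $H$ satisfies \eqref{gibbs}, that all $h_j$ are finite, and that $h_0=0<E$. Theorem~1 and Corollary~1 of \cite{BDJS} state that $\Omega_{\C_{H,E}}=\kappa_{H,E}$ and
\begin{equation}\label{bdjs}
\kappa_{H,E}(\eps)=\begin{cases}\eps F_{H_+}(E/\eps)+h(\eps)&\text{if }\eps\le1-1/Z_H(E),\\ F_H(E)&\text{otherwise.}\end{cases}
\end{equation}
Here $H_+$ has eigenvalues $h_1,h_2,\dots$, and $Z_H(E)$ is the partition function of the Gibbs state of energy $E$. If $h_0>0$, one first subtracts $h_0$ from $H$ and $E$. The best bound on a set $\C$ that a single energy constraint can give is
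\[
\kappa_\C(\eps)=\inf\{\kappa_{H,E}(\eps)\,|\,H\text{ satisfies \eqref{gibbs} and }\C\subseteq\C_{H,E}\}.
\]
Clearly $\Omega_\C\le\Delta_\C\le\kappa_\C$.

We say that $\C$ is \emph{given by $k$ constraints} if
\begin{equation}\label{C}
\C=\{\rho\,|\,\Tr H_i\rho\le E_i,\ i=1,\dots,k\}\ne\emptyset,
\end{equation}
where the $H_i$ are Hamiltonians and $H_\Sigma=H_1+\dots+H_k$ satisfies \eqref{gibbs}. For $\lambda\in(0,\infty)^k$ put $H_\lambda=\sum_i\lambda_iH_i$ and $E_\lambda=\sum_i\lambda_iE_i$. The \emph{upper joint numerical range} of the $H_i$ is
\[
W=\{y\in\mathbb R^k\,|\,\text{some pure state }\psi\text{ has }\Tr H_i\psi\le y_i\text{ for all }i\}.
\]
We call the constraints \emph{regular} if some state satisfies all of them strictly and, for some $a,b>0$, the eigenvalues of $H_\Sigma$ obey $j^a\le h_j\le j^b$ for all large $j$.

\section{Main results}\label{sec:main}

\begin{theo}[Optimal semicontinuity bound under several constraints]\label{T1}
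Let $H_1,\dots,H_k$ be Hamiltonians whose sum satisfies \eqref{gibbs}.

\smallskip
(A) If $W$ is convex, then for every set \eqref{C} and every $\eps\in(0,1]$,
\begin{equation}\label{exact}
\Delta_\C(\eps)=\kappa_\C(\eps)=\inf_{\lambda\in(0,\infty)^k}\kappa_{H_\lambda,E_\lambda}(\eps).
\end{equation}
The supremum defining $\Delta_\C(\eps)$ is attained with a pure state $\sigma$.

\smallskip
(B) If $W$ is not convex, then there are $E_1,\dots,E_k$ for which $\Delta_\C(\eps)<\kappa_\C(\eps)$ for all sufficiently small $\eps$.

\smallskip
(C) The set $W$ is convex in each of the following cases:
\begin{itemize}
\item[(i)] $k\le3$;
\item[(ii)] the $H_i$ are diagonal in a common orthonormal basis;
\item[(iii)] $H_i=-a_i\nabla^2+V_i$ on $L^2(\mathbb R^n)$, with constants $a_i\ge0$ and potentials $V_i\ge0$;
\item[(iv)] the $H_i$ have a common ground state.
\end{itemize}
\end{theo}

\begin{corr}[Optimal continuity bound under several constraints]\label{C1}
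Let $\C$ be given by $k$ constraints.

\smallskip
(A) If the $H_i$ have a common ground state, then $\Omega_\C(\eps)$ equals \eqref{exact} for all $\eps\in(0,1]$.

\smallskip
(B) If $W$ is convex and each $H_i$ satisfies \eqref{gibbs}, then $\Omega_\C(\eps)$ equals \eqref{exact} whenever
\begin{equation}\label{small}
\eps\le\tfrac12\quad\text{and}\quad\kappa_\C(\eps)>h(\eps)+\eps\max_iF_{H_i}(E_i).
\end{equation}
If $\C$ contains a state of infinite rank, then \eqref{small} holds for all sufficiently small $\eps$.
\end{corr}

\begin{rem}
In contrast with the case of one constraint, the restriction on $\eps$ in (B) cannot be dropped. Let $N$ be the number operator of one mode, and take $H_1=N$, $H_2=N+4|0\rangle\langle0|$, $E_1=1$ and $E_2=3$. The thermal state $\gamma=\sum_j2^{-j-1}|j\rangle\langle j|$ is the unique entropy maximizer in $\C$, and $\Delta_\C(1/2)=S(\gamma)$. The only pure state within distance $1/2$ of $\gamma$ is $|0\rangle\langle0|$, which is not in $\C$. By compactness, $\Omega_\C(1/2)<\Delta_\C(1/2)$. We do not determine $\Omega_\C$ in such cases.
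\end{rem}

The next theorem bounds the true moduli from below when $W$ need not be convex. It shows how much can be gained over \cite{BDJS}.

\begin{theo}[The largest possible improvement]\label{T2}
Put $r=\lfloor\sqrt k\rfloor$.

\smallskip
(A) If $\C$ is given by $k$ constraints, then for all $\eps\in(0,1]$,
\[
\kappa_\C(\eps)-\Delta_\C(\eps)\le A_r(\eps).
\]
For every $k\ge4$ there is such a set for which the left-hand side is at least $A_r(\eps)-2r\eps^2$ for all $\eps<1/r$.

\smallskip
(B) If $\C$ is given by $k$ regular constraints, then as $\eps\to0$,
\begin{equation}\label{sqrtk}
\kappa_\C(\eps)-\Delta_\C(\eps)\le\eps\log r+o(\eps).
\end{equation}
If, in addition, each $H_i$ satisfies \eqref{gibbs}, the same holds with $\Omega_\C$ in place of $\Delta_\C$. For every $k\ge4$ there are such constraints for which both estimates are equalities.

\smallskip
(C) Let $\C$ be any nonempty compact convex set of states on which $S$ is finite and continuous. Then $\C\subseteq\C_{H,E}$ for some $E$ and some $H$ satisfying \eqref{gibbs}, and for all $\eps\in(0,1]$,
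\begin{equation}\label{univ}
\kappa_\C(\eps)-\Delta_\C(\eps)\le h(\eps)+\eps\log(1/\eps).
\end{equation}
For every $\eps$, the right-hand side is the supremum of the left-hand side over all such sets.
\end{theo}

\begin{rem}
The first claim of (C) is a converse, for compact convex sets, of Wehrl's continuity condition \cite{W}. Related criteria, which include the case of a single state, are given in \cite[Proposition~4]{Sh-EC}.
\end{rem}

Suppose now that the $H_i$ are diagonal in a common basis. Let $\Delta^\cl_\C$ and $\Omega^\cl_\C$ be the moduli obtained by admitting only diagonal $\rho$ and $\sigma$. These are the moduli of the Shannon entropy on a countable alphabet under $k$ moment constraints. For $k=1$ they coincide with the quantum ones \cite{BDJS}.

\begin{theo}[Shannon versus von Neumann entropy]\label{T3}
If $\C$ is given by $k$ simultaneously diagonal constraints, then $0\le\Delta_\C-\Delta_\C^\cl\le A_k$. If the constraints are regular, then
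\[
\Delta_\C(\eps)-\Delta^\cl_\C(\eps)\le\eps\log k+o(\eps).
\]
For every $k\ge2$ there are $k$ regular diagonal constraints for which both $\Delta_\C(\eps)-\Delta_\C^\cl(\eps)$ and $\Omega_\C(\eps)-\Omega_\C^\cl(\eps)$ equal $\eps\log k+o(\eps)$.
\end{theo}

One construction provides the extremal systems for both Theorem~\ref{T2}(B) and Theorem~\ref{T3}.

\begin{example}\label{ex}
Consider one mode together with a $d$-level system, $d\ge2$. Choose traceless Hermitian $d\times d$ matrices $T_1,\dots,T_k$ in one of two ways.
\begin{itemize}
\item[(q)] Let $k=d^2$. Take a basis $T_1,\dots,T_{k-1}$ of the traceless Hermitian matrices and put $T_k=-\sum_{i<k}T_i$. Then $\max_i\Tr T_iX>0$ for every nonzero traceless Hermitian $X$. Rescale the $T_i$ so that $\max_i\Tr T_iX\ge\|X\|$ for all such $X$.
\item[(c)] Let $k=d$ and $T_i=|i\rangle\langle i|-I/d$.
\end{itemize}
With $L=\max_i\|T_i\|$, put
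\[
H_i=N\otimes I+I\otimes(T_i+LI),\qquad E_i=L+1/d .
\]
Each $H_i$ satisfies \eqref{gibbs}. The constraints are regular, since $|0\rangle\langle0|\otimes I/d$ satisfies them strictly and the eigenvalues of $H_\Sigma$ grow linearly. We show in Section~\ref{sec:ex} that in both cases
\begin{equation}\label{ex1}
\kappa_\C(\eps)\ge2\eps\log(\e/\eps)-O(\eps^2),
\end{equation}
whereas $\Delta_\C(\eps)$ in case (q), and $\Delta^\cl_\C(\eps)$ in case (c), is at most
\begin{equation}\label{ex2}
2\eps\log(\e/\eps)-\eps\log d+O(\eps^2).
\end{equation}
\end{example}

\section{Auxiliary results and proofs}\label{sec:proofs}

\subsection{Preliminary results: Spectral bounds}

Fix $\eps\in(0,1]$ and a state $\rho$ of finite entropy with spectrum $p$. If $p_0\ge1-\eps$, put $q=p$. Otherwise there is a unique \emph{level} $c\in(0,p_1)$ with $\sum_{j\ge1}\min\{p_j,c\}=\eps$, and we put
\[
q=(1-\eps,\ \min\{p_1,c\},\ \min\{p_2,c\},\ \dots).
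\]
In the latter case $c=q_1\le\eps$, and we split $\rho$ as
\begin{equation}\label{cut}
\rho=\tau+t\omega,\qquad\tau=\min\{\rho,c\},\qquad t=1-\eps-c>0 .
\end{equation}
The eigenvalues of $\tau$ are $c,q_1,q_2,\dots$. The state $\omega$ has finite rank, and $\tau=c$ on its support.

In both cases $q$ is non-increasing. Define
\[
K_\eps(\rho)=S(q).
\]
For probability distributions this is the function in the Fano inequality of \cite{HV}. We prove the properties that we need. Call a distribution $w$ \emph{admissible for $\rho$} if $w\succ p$ and $\max_jw_j\ge1-\eps$.

\begin{lem}\label{LK}
(A) Up to rearrangement, $q$ is the unique admissible distribution of maximal entropy. In particular, if $0\le x_j\le p_j$ for $j\ge1$ and $\sum_{j\ge1}x_j=\eps$, then
\begin{equation}\label{Klow}
K_\eps(\rho)\ge\eta(1-\eps)+\sum_{j\ge1}\eta(x_j).
\end{equation}
(B) The function $K_\eps$ is concave. It is upper semicontinuous on $\C_{H,E}$ if $H$ satisfies \eqref{gibbs}.
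\end{lem}

\begin{proof}
(A) A distribution with $w_j\le p_j$ for all $j\ge1$ majorizes $p$. Hence $q$ and $(1-\eps,x_1,x_2,\dots)$ are admissible.

Let $w$ be admissible and non-increasing. We claim that $w\succ q$. This is clear if $q=p$. Otherwise let $m$ be the last index with $p_m>c$. The partial sums $\sum_{j\le n}q_j$ agree with those of $p$ for $n\ge m$ and are affine in $n$ for $0\le n\le m$. The partial sums of $w$ are concave in $n$, and they are at least those of $q$ for $n=0$ and for $n\ge m$. This proves the claim, so $S(w)\le S(q)$. Uniqueness follows from strict concavity, since the non-increasing admissible distributions form a convex set.

(B) Let $\rho=\theta\rho'+(1-\theta)\rho''$. By Ky Fan's inequality,
\[
p\prec\theta p'+(1-\theta)p''\prec\theta q'+(1-\theta)q''.
\]
The last distribution is therefore admissible for $\rho$. Concavity follows from (A) and the concavity of $S$.

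Let $\rho^{(n)}\to\rho$ in $\C_{H,E}$. Then $p^{(n)}\to p$ in $\ell_1$ and $S(p^{(n)})\to S(p)$. Pass to a subsequence that realizes $\limsup K_\eps(\rho^{(n)})$ and along which $q^{(n)}\to w$ pointwise. For $j\ge2$ we have $q_j^{(n)}\le p_j^{(n)}\le1/3$, and hence $\eta(q_j^{(n)})\le\eta(p_j^{(n)})$. By generalized dominated convergence, $\sum_jw_j=1$ and $S(q^{(n)})\to S(w)$. Since $w$ is admissible for $\rho$, we get $S(w)\le K_\eps(\rho)$.
\end{proof}

Write $D_\eps(\rho)=\Delta_{\{\rho\}}(\eps)$, so that $\Delta_\C(\eps)=\sup_\C D_\eps$. Put $\delta=\min\{\eps,1-p_0\}$, and let $x_1,x_2,\dots$ be the tail of $p$ of mass $\delta$, that is,
\[
\sum_{j>n}x_j=\min\Big\{\delta,\sum_{j>n}p_j\Big\}\quad\text{for all }n\ge0.
\]
The distribution $s=(p_0+\delta,p_1-x_1,p_2-x_2,\dots)$ is at distance $\delta$ from $p$, and its partial sums are $\min\{1,\eps+\sum_{j\le n}p_j\}$. By Ky Fan's maximum principle, $s$ majorizes the spectrum of every state within distance $\eps$ of $\rho$ (cf.\ \cite{HY,HD}). Together with the subadditivity of $\eta$, this gives
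\begin{equation}\label{D}
D_\eps(\rho)=S(p)-S(s)\le\eta(p_0)-\eta(p_0+\delta)+\sum_{j\ge1}\eta(x_j).
\end{equation}
We next compare $D_\eps$ with $K_\eps$. Comparisons of a similar kind occur in source coding \cite{KPV}.

\begin{lem}\label{LD}
If $p_0\ge1-\eps$, then $D_\eps(\rho)=K_\eps(\rho)=S(\rho)$, and an optimal $\sigma$ is the projector onto a leading eigenvector of $\rho$. If $p_0<1-\eps$, then
\begin{equation}\label{gap}
0<\eta(1-\eps)-\eta(p_0)+\eta(p_0+\eps)\le K_\eps(\rho)-D_\eps(\rho)\le h(\eps)+\eta(\eps).
\end{equation}
\end{lem}

\begin{proof}
The first claim is immediate. Let $p_0<1-\eps$. The function $y\mapsto\eta(y)-\eta(y+\eps)$ is strictly increasing and equals $\eta(1-\eps)$ at $y=1-\eps$. This gives the first inequality in \eqref{gap}. The second follows from \eqref{Klow} and \eqref{D}.

For the third, let $n\ge1$ be the first index with $x_n>0$, and put $x=x_n$, $a=p_n$ and $b=\eps a$. Then
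\[
x\le\min\{\eps,a\},\qquad\sum_{j>n}p_j=\eps-x,\qquad na\le\sum_{j<n}p_j\le1-\eps .
\]
By the equality in \eqref{D},
\begin{equation}\label{KD}
K_\eps(\rho)-D_\eps(\rho)=\eta(1-\eps)+[\eta(p_0+\eps)-\eta(p_0)]+B,
\end{equation}
where
\[
B=\sum_{j\ge1}\eta(q_j)-\sum_{j>n}\eta(p_j)-[\eta(a)-\eta(a-x)].
\]
The function $\zeta(y)=\eta(y)+y\log(\e b)$ increases on $[0,b]$ and has its maximum $b$ at $y=b$. For $j>n$ we claim that
\[
\zeta(q_j)-\zeta(p_j)\le p_j(\eps-1-\log\eps).
\]
If $p_j\le b$, the left-hand side is non-positive. Otherwise it is at most $b-\zeta(p_j)=p_j(v-1-\log v)$ with $v=b/p_j\in[\eps,1]$, and $v-1-\log v$ decreases on this interval. This proves the claim.

For $1\le j\le n$ we use $\zeta(q_j)\le b$. Concavity gives $\eta(a)-\eta(a-x)\ge-x\log(\e a)$. Therefore
\begin{align*}
B&\le nb+(\eps-x)(\eps-1-\log\eps)-x\log(\e b)+x\log(\e a)\\
&=\eps na-(\eps-x)(1-\eps)+\eta(\eps)\le x+\eta(\eps).
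\end{align*}
Finally, $\eta(y)+\eta(z)-\eta(y+z)$ increases in both variables and equals $2x\log2\ge x$ at $y=z=x$. As $x\le\min\{\eps,p_0\}$, the bracket in \eqref{KD} is at most $\eta(\eps)-x$. Adding the estimates completes the proof.
\end{proof}

\subsection{The best single constraint and rank reduction}

\begin{lem}\label{Ldual}
Let $\C$ be a nonempty closed convex subset of $\C_{H,E}$, where $H$ satisfies \eqref{gibbs}. Then $\kappa_\C(\eps)=\max_\C K_\eps$. If $\C$ is given by $k$ constraints, this number equals $\inf_\lambda\kappa_{H_\lambda,E_\lambda}(\eps)$.
\end{lem}

\begin{proof}
The maximum $V=\max_\C K_\eps$ exists by Lemma~\ref{LK}(B). We first note that
\begin{equation}\label{one}
\kappa_{H,E}(\eps)=\max_{\C_{H,E}}K_\eps .
\end{equation}
Lemma~\ref{LD} gives ``$\le$''. Conversely, for $\rho\in\C_{H,E}$ we have $\sum_jh_jq_j\le\sum_jh_jp_j\le E$. So $\C_{H,E}$ contains a state with spectrum $q$, and $D_\eps$ equals $S(q)$ at that state. Since \eqref{one} holds for every Hamiltonian satisfying \eqref{gibbs}, we obtain $\kappa_\C(\eps)\ge V$.

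Let $\C$ be given by $k$ constraints, and fix $V'>V$. Consider
\[
U=\{y\in\mathbb R^k\,|\,\text{some }\rho\text{ has }\Tr H_i\rho\le y_i\text{ for all }i\text{ and }K_\eps(\rho)\ge V'\}.
\]
By Lemma~\ref{LK}(B) and the compactness of the sets $\C_{H_\Sigma,E'}$, the set $U$ is convex and closed. It is stable under increasing the coordinates and does not contain $(E_1,\dots,E_k)$. Hence some $\lambda\in[0,\infty)^k$ satisfies $\inf_{y\in U}\lambda\cdot y>\sum_i\lambda_iE_i$; if $U$ is empty, any $\lambda$ does. Since $U\subseteq[0,\infty)^k$, this inequality survives a small increase of all $\lambda_i$, so we may take them positive. Then $K_\eps<V'$ on $\C_{H_\lambda,E_\lambda}\supseteq\C$. By \eqref{one},
\[
\kappa_\C(\eps)\le\kappa_{H_\lambda,E_\lambda}(\eps)<V'.
\]

For general $\C$, the set $\{\rho\in\C_{H,E}\,|\,K_\eps(\rho)\ge V'\}$ is compact, convex and disjoint from $\C$. By the Hahn--Banach theorem, there are a bounded positive operator $A$ and a number $a$ such that $\Tr A\rho>a$ on this set and $\Tr A\rho\le a$ on $\C$. The previous paragraph, applied to the two constraints $(H,E)$ and $(A,a)$, gives $\kappa_\C(\eps)<V'$.
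\end{proof}

\begin{lem}[cf.\ \cite{Bar,Pat}]\label{Lrank}
Let $\omega$ be a state of finite rank with $\Tr H_i\omega<\infty$ for $i=1,\dots,k$. There is a state $\omega'$ of rank at most $\lfloor\sqrt k\rfloor$ such that $\supp\omega'\subseteq\supp\omega$ and $\Tr H_i\omega'\le\Tr H_i\omega$ for all $i$. If $\omega$ is diagonal, there is also a diagonal $\omega'$ of rank at most $k$ with these two properties.
\end{lem}

\begin{proof}
On $\supp\omega$ the forms $H_i$ are Hermitian matrices. Consider the compact convex set of states on this space that have the same values of $H_1,\dots,H_{k-1}$ as $\omega$. Let $\omega'$ be an extreme point that minimizes the value of $H_k$, and let $m$ be its rank. If $m^2>k$, there is a nonzero Hermitian $X$ on $\supp\omega'$ with $\Tr X=0$ and $\Tr H_iX=0$ for $i<k$. Then $\omega'\pm\theta X$ lie in the set for small $\theta$, a contradiction. For diagonal states, the dimension $m^2$ is replaced by $m$.
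\end{proof}

\subsection{Proof of Theorem~\ref{T1}}

(A) Let $\rho$ maximize $K_\eps$ on $\C$. By Lemmas~\ref{LD} and~\ref{Ldual}, it suffices to find a maximizer of operator norm at least $1-\eps$. So assume $p_0<1-\eps$, and write $\rho=\tau+t\omega$ as in \eqref{cut}.

The state $\omega$ is a finite mixture of pure states with finite energies. Since $W$ is convex, there is a pure state $\psi$ with $\Tr H_i\psi\le\Tr H_i\omega$ for all $i$. Hence
\[
\rho'=\tau+t\psi\in\C .
\]
This is a positive rank-one perturbation of $\tau$, so its spectrum satisfies
\[
p_j'\ge q_j\quad(j\ge1),\qquad p_1'\le c .
\]
In particular, $q$ is admissible for $\rho'$.

Suppose that $p_0'<1-\eps$. The distribution $q'$ associated with $\rho'$ then has $q_1'<p_1'\le c=q_1$, so $q'\ne q$. Lemma~\ref{LK}(A) gives $K_\eps(\rho')>S(q)=K_\eps(\rho)$, which is impossible. Thus $p_0'\ge1-\eps$. This forces $p'=q$, and $\rho'$ is the required maximizer.

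\smallskip
(B) Choose $(E_1,\dots,E_k)$ in the convex hull of $W$ but outside $W$. Then $\C$ is nonempty and contains no pure state. By compactness, $\mu=\max_{\rho\in\C}\|\rho\|<1$. For $\eps<1-\mu$, Lemmas~\ref{LD} and~\ref{Ldual} give
\[
\kappa_\C(\eps)-\Delta_\C(\eps)\ge\eta(1-\eps)-\eta(\mu)+\eta(\mu+\eps)>0 .
\]

\smallskip
(C) Consider a mixture, with weights $\theta$ and $1-\theta$, of two unit vectors $\varphi'$ and $\varphi''$ with finite energies. We need a pure state whose energies are no larger than those of the mixture. In case (i) it is provided by Lemma~\ref{Lrank}, and in case (iv) it is the common ground state. In cases (ii) and (iii), take
\[
\varphi=\big(\theta|\varphi'|^2+(1-\theta)|\varphi''|^2\big)^{1/2},
\]
coordinatewise or pointwise. This preserves the mean of every multiplication operator. It does not increase the kinetic energy, by the inequality
\[
\int\big|\nabla\sqrt{f_1^2+f_2^2}\big|^2\le\int\big(|\nabla f_1|^2+|\nabla f_2|^2\big)
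\]
for real $f_1,f_2\in H^1(\mathbb R^n)$ \cite[Theorem~7.8]{LL}. \qed

\subsection{Proof of Corollary~\ref{C1}}\label{sec:cor}

(A) Let $\psi$ be the projector onto a common ground state, let $e_i=\Tr H_i\psi$, and put $Q=I-\psi$. Then $\psi\in\C$. Let $\rho$ maximize $K_\eps$ on $\C$. By interlacing, the eigenvalues of $Q\rho Q$ dominate $p_1,p_2,\dots$ term by term. Hence there is an operator $0\le X\le Q\rho Q$ with eigenvalues $q_1,q_2,\dots$.

Put $\rho'=q_0\psi+X$. The form $H_i-e_i$ is positive and vanishes on the ground state, so
\[
\Tr(H_i-e_i)\rho'\le\Tr(H_i-e_i)Q\rho Q=\Tr(H_i-e_i)\rho .
\]
Thus $\rho'\in\C$. Its distance from $\psi$ is $1-q_0\le\eps$, and $S(\rho')=S(q)=\kappa_\C(\eps)$.

\smallskip
(B) Put $M=\max_iF_{H_i}(E_i)$. A state of entropy greater than $M$ violates every one of the constraints. Therefore, for states $\xi,\sigma$ and $0\le\theta<1$,
\begin{equation}\label{inside}
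\theta\xi+(1-\theta)\sigma\in\C\ \text{ and }\ S(\xi)>M\quad\Longrightarrow\quad\sigma\in\C .
\end{equation}
Let $\rho$ be a maximizer of $K_\eps$ on $\C$ with $\|\rho\|\ge1-\eps$, as found in the proof of Theorem~\ref{T1}(A). Write $\rho=\theta\xi+(1-\theta)\sigma$, where $\sigma$ projects onto a leading eigenvector, $\xi$ is orthogonal to $\sigma$, and $\theta\le\eps$. Under \eqref{small}, $\rho$ is not pure and
\[
h(\eps)+\eps M<\kappa_\C(\eps)=S(\rho)=h(\theta)+\theta S(\xi)\le h(\eps)+\eps S(\xi).
\]
By \eqref{inside}, $\sigma\in\C$, and so $\Omega_\C(\eps)=\kappa_\C(\eps)$.

Finally, let $\rho\in\C$ have infinite rank, and fix $m\ge1$. For $\eps<p_m$ its level satisfies $c\le\eps<p_m$, and hence $mc\le\eps$. It follows that
\[
\kappa_\C(\eps)\ge S(q)\ge\eta(1-\eps)+\eps\log(1/c)\ge h(\eps)+\eps\log m .
\]
It remains to choose $m>\e^M$. \qed

\subsection{Proof of the estimates in Example~\ref{ex}}\label{sec:ex}

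We write $N$ for $N\otimes I$, and $\rho_2$ for the marginal of $\rho$ on $\mathbb C^d$. The constraints read
\[
\Tr N\rho+\max_i\Tr T_i\rho_2\le1/d .
\]
The maximal entropy of one mode with mean number $y$ is $g(y)=\eta(y)-\eta(y+1)$. It satisfies $1+\log y\le g(y)\le1+\log(1+y)$.

For $\eps<1/d$, let $\xi$ be the geometric distribution on the levels $1,2,\dots$ with mean $1/(d\eps)$. The state $\big((1-\eps)|0\rangle\langle0|+\eps\xi\big)\otimes I/d$ lies in $\C$. Merging its $d$ eigenvalues $(1-\eps)/d$ into one gives an admissible distribution. By Lemmas~\ref{LK} and~\ref{Ldual},
\[
\kappa_\C(\eps)\ge h(\eps)+\eps\Big(\log d+g\Big(\frac1{d\eps}-1\Big)\Big)\ge h(\eps)+\eps\log\frac{\e(1-d\eps)}{\eps}.
\]
This proves \eqref{ex1}.

Now let $\rho\in\C$, and assume in case (c) that $\rho$ is diagonal. By the choice of the $T_i$,
\[
\max_i\Tr T_i\rho_2\ge\|\rho_2\|-1/d .
\]
Let $\psi$ project onto a leading eigenvector of $\rho$, and put $y=\Tr N(\rho-p_0\psi)$. The component of this eigenvector in $|0\rangle\otimes\mathbb C^d$ has squared norm at least $1-\Tr N\psi$. Hence $\|\rho_2\|\ge p_0(1-\Tr N\psi)$, and
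\begin{equation}\label{trade}
p_0+y\le\|\rho_2\|+\Tr N\rho\le2/d .
\end{equation}

We apply \eqref{D}, where we may assume $\delta>0$. The $x_j$ are the eigenvalues of a positive operator of trace $\delta$ that is dominated by $\rho-p_0\psi$. Therefore
\[
\sum_{j\ge1}\eta(x_j)\le\eta(\delta)+\delta\big(\log d+g(y/\delta)\big).
\]
Also $\eta(p_0)-\eta(p_0+\delta)\le\delta\log(\e(p_0+\delta))$. By \eqref{trade} and the inequality between the arithmetic and geometric means,
\[
D_\eps(\rho)\le\delta\log\frac{\e^2d\,(p_0+\delta)(y+\delta)}{\delta^2}\le\delta\log(\e^2d)+2\delta\log\Big(1+\frac1{d\delta}\Big).
\]
The right-hand side increases with $\delta$, and its value at $\delta=\eps$ is \eqref{ex2}. \qed

\subsection{Proof of Theorem~\ref{T2}, parts (A) and (B)}

The first lemma estimates the loss incurred when the part above the cut is exchanged for an operator of rank $m$.

\begin{lem}\label{Lex}
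Let $p_0<1-\eps$ and $\rho=\tau+t\omega$ as in \eqref{cut}. Let $\omega'$ be a state of rank $m$ supported in $\supp\omega$, and put $\rho'=\tau+t\omega'$. Then $\frac12\|\rho'-\omega'\|_1\le\eps$ and
\[
K_\eps(\rho)-[S(\rho')-S(\omega')]\le\min\big\{A_m(\eps),\ \eps\log m+h((m-1)c)\big\}.
\]
\end{lem}

\begin{proof}
Let $z_0,\dots,z_{m-1}$ be the nonzero eigenvalues of $\omega'$. The states $\rho'$ and $\omega'$ commute. The eigenvalues of $\rho'$ are $c+tz_j$ for $j<m$ and $q_j$ for $j\ge m$. Since $1-t\ge c$,
\begin{align*}
1-\tfrac12\|\rho'-\omega'\|_1&=\sum_{j<m}\min\{c+tz_j,z_j\}\\
&=t+\sum_{j<m}\min\{c,(1-t)z_j\}\ge t+c=1-\eps .
\end{align*}
As $q_1=\dots=q_{m-1}=c$, the quantity to be estimated is
\[
\eta(1-\eps)+(m-1)\eta(c)+\sum_{j<m}[\eta(z_j)-\eta(c+tz_j)].
\]
It vanishes for $m=1$, so let $m\ge2$. The function $z\mapsto\eta(z)-\eta(c+tz)$ is concave because $t<1$. Hence the quantity is at most its value at $z_j=1/m$. With $u=(m-1)c\le\eps$, this value is
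\[
\Gamma(u)=\eta(1-\eps)-\eta(1-\eps+u)+\eta(u)+u\log(m-1)+(\eps-u)\log m .
\]
Since $\eta(1-\eps)-\eta(1-\eps+u)\le\eta(1-u)$, we have $\Gamma(u)\le\eps\log m+h(u)$. Moreover,
\[
\Gamma'(u)=\log\frac{(m-1)(1-\eps+u)}{mu}.
\]
So $\Gamma$ attains its maximum on $[0,\eps]$ at $\min\{\eps,(m-1)(1-\eps)\}$, where it equals $A_m(\eps)$.
\end{proof}

The second lemma shows that, for regular constraints, the level of a maximizer is much smaller than $\eps$.

\begin{lem}\label{Llevel}
Let $\C$ be given by regular constraints. There is $\alpha>0$ such that, for all sufficiently small $\eps$, every maximizer $\rho$ of $K_\eps$ on $\C$ with $p_0<1-\eps$ has level $c\le\eps^{1+\alpha}$.
\end{lem}

\begin{proof}
Write $\kappa=\kappa_\C(\eps)$. Choose a state $\rho_*$ and $\ell>0$ with $\Tr H_i\rho_*\le E_i-\ell$ for all $i$. If a state $\tilde\rho$ satisfies $\Tr H_i\tilde\rho\le E_i+y$ for all $i$, where $y\ge0$, then $(\ell\tilde\rho+y\rho_*)/(\ell+y)\in\C$. Since $K_\eps$ is concave and non-negative,
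\begin{equation}\label{slater}
K_\eps(\tilde\rho)\le(1+y/\ell)\,\kappa .
\end{equation}

Let $\eps\le1/5$, $n=\lceil8\eps/c\rceil\ge8$ and $\nu=(n+1)c/4$. Then $q_n\le\eps/n\le c/8$ and $\nu\le3\eps\le t$. Let $\pi$ be the uniform mixture of the first $n+1$ eigenvectors of $H_\Sigma$, and put
\[
\tilde\rho=\tau+(t-\nu)\omega+\nu\pi .
\]
Then \eqref{slater} applies with $y=\nu h_n$.

The spectrum of $\tilde\rho$ satisfies $\tilde p_j\ge q_j$ for $j\ge1$ and $\tilde p_n\ge c/4$. We may therefore apply \eqref{Klow} to $\tilde\rho$, with the sequence obtained from $(q_j)_{j\ge1}$ by moving mass $c/8$ from $q_1$ to $q_n$. During this transfer the ratio of the two entries stays at least $7/2>\e$, so the entropy grows by at least $c/8$. Thus $K_\eps(\tilde\rho)\ge\kappa+c/8$, and \eqref{slater} yields
\[
(n+1)\,h_n\,\kappa\ge\ell/2 .
\]
The lower bound $h_j\ge j^a$ gives $F_{H_\Sigma}(E)\le1+\log\Tr\e^{-H_\Sigma/E}=O(\log E)$ as $E\to\infty$. Hence $\kappa=O(\eps\log(1/\eps))$ by \eqref{bdjs}. The upper bound $h_j\le j^b$ now shows that $n^{1+b}\ge\eps^{-1/2}$ for small $\eps$. Since $c\le8\eps/(n-1)$, the lemma follows.
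\end{proof}

\emph{Proof of (A).} Let $\rho$ maximize $K_\eps$ on $\C$. If $p_0\ge1-\eps$, then $\Delta_\C(\eps)=\kappa_\C(\eps)$. Otherwise take $\omega'$ from Lemma~\ref{Lrank}, of rank $m\le r$. Then $\rho'=\tau+t\omega'\in\C$, and Lemma~\ref{Lex} gives
\[
\kappa_\C(\eps)-\Delta_\C(\eps)\le A_m(\eps)\le A_r(\eps).
\]

For the example, take $H_i=T_i+LI$ on $\mathbb C^r$ and $E_i=L$, with $T_i$ as in Example~\ref{ex}(q) for $d=r$. Repeat a constraint if $k>r^2$. Then $\C=\{I/r\}$, and $\kappa_\C(\eps)=K_\eps(I/r)=A_r(\eps)$. For $\eps<1/r$, formula \eqref{D} and the inequality $\log(1+y)\le y$ give
\[
\Delta_\C(\eps)=(\tfrac1r+\eps)\log(1+r\eps)+(\tfrac1r-\eps)\log(1-r\eps)\le2r\eps^2 .
\]

\smallskip
\emph{Proof of (B).} We use the same pair $\rho',\omega'$. By Lemma~\ref{Llevel}, $h((m-1)c)=o(\eps)$, so Lemma~\ref{Lex} gives \eqref{sqrtk}.

Suppose that each $H_i$ satisfies \eqref{gibbs}. If $p_0<1-\eps$, the state $\tau/(\eps+c)$ has entropy at least $\log(\eps/c)\ge\alpha\log(1/\eps)$. By \eqref{inside}, $\omega'\in\C$ for small $\eps$, so the same pair gives the estimate for $\Omega_\C$. For the case $p_0\ge1-\eps$, note that $\C$ contains a state of infinite rank, namely a strictly feasible state mixed with a small amount of a Gibbs state of $H_\Sigma$. The argument of Section~\ref{sec:cor}, part (B), then gives $\Omega_\C(\eps)=\kappa_\C(\eps)$ for small $\eps$.

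Finally, take Example~\ref{ex}(q) with $d=r$, repeating a constraint if $k>r^2$. By \eqref{ex1} and \eqref{ex2},
\[
\kappa_\C(\eps)-\Omega_\C(\eps)\ge\kappa_\C(\eps)-\Delta_\C(\eps)\ge\eps\log r-O(\eps^2).
\]
So both estimates are equalities for these constraints. \qed

\subsection{Proof of Theorem~\ref{T2}, part (C)}

We first construct $H$. For $v>0$ put
\[
\phi_v(x)=\int_0^x\log(1+v/y)\,dy=\eta(x)+\eta(v)-\eta(x+v),\qquad\Phi_v(\rho)=\Tr\phi_v(\rho).
\]
The function $\phi_v-\eta$ is Lipschitz on $[0,1]$ and vanishes at $0$. By Mirsky's inequality and the hypothesis on $S$, the function $\Phi_v$ is finite and continuous on $\C$. It decreases pointwise to $0$ as $v\downarrow0$. By Dini's theorem, $m_v=\max_\C\Phi_v\to0$.

For $\xi\in\C$ define the Hamiltonian $G(\xi)=\log(1+v/\xi)$, with value $+\infty$ on $\ker\xi$. Since $x\phi_v'(x)\le\phi_v(x)$, we have
\[
\Tr G(\xi)\xi\le m_v,\qquad\Tr\e^{-G(\xi)}=\Tr\frac{\xi}{\xi+v}\le\frac1v .
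\]
Let $\rho_v$ maximize $\Phi_v$ on $\C$. Take $\rho\in\C$ and $0<\theta<1$, and put $\xi=(1-\theta)\rho_v+\theta\rho$. Both $\rho_v$ and $\rho$ have finite mean value of $G(\xi)$, because $\xi$ has. Jensen's inequality in an eigenbasis of $\xi$, followed by the tangent-line bound for the concave function $\phi_v$, gives
\[
0\le\Phi_v(\rho_v)-\Phi_v(\xi)\le\Tr G(\xi)\rho_v-\Tr G(\xi)\xi .
\]
As $\xi$ is a mixture of $\rho_v$ and $\rho$, it follows that $\Tr G(\xi)\rho\le\Tr G(\xi)\xi\le m_v$. For each $R>0$, the operator $\min\{G(\xi),R\}$ depends norm-continuously on $\xi$. Letting $\theta\to0$ and then $R\to\infty$, we obtain
\[
\Tr G(\rho_v)\rho\le m_v\quad\text{for all }\rho\in\C .
\]

Choose $v_n$ with $m_{v_n}\le4^{-n}$, and let $G_n$ be the corresponding Hamiltonian $G(\rho_{v_n})$. The form $H=\sum_{n\ge1}2^nG_n$ is lower semicontinuous, and $\C\subseteq\C_{H,1}$. Since $H\ge2^nG_n$, the min-max principle gives $\Tr\e^{-2^{-n}H}\le1/v_n$ for all $n$. Thus $H$ satisfies \eqref{gibbs}.

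Lemma~\ref{Ldual} now applies to $\C$, and \eqref{univ} follows from Lemma~\ref{LD}. Sharpness is trivial for $\eps=1$. For $\eps<1$, take $\C=\{I/d\}$ on $\mathbb C^d$ and let $d\to\infty$. Then
\[
\kappa_\C(\eps)=h(\eps)+\eps\log d+o(1),\qquad\Delta_\C(\eps)=\eps\log d-\eta(\eps)+o(1),
\]
by Lemma~\ref{Ldual} and the equality in \eqref{D}. \qed

\subsection{Proof of Theorem~\ref{T3}}

By Theorem~\ref{T1}, $\Delta_\C=\kappa_\C$. The spectrum of a state majorizes its diagonal. By Lemma~\ref{LK}(A), removing the off-diagonal entries therefore does not decrease $K_\eps$, and it preserves $\C$. So $K_\eps$ has a diagonal maximizer $\rho$ on $\C$.

We repeat the proofs of the upper bounds in Theorem~\ref{T2}(A),(B) with this $\rho$ and the diagonal version of Lemma~\ref{Lrank}. If $p_0\ge1-\eps$, we take a basis vector as the leading eigenvector. The resulting pairs of states are diagonal, and $r$ is replaced by $k$. Thus $\kappa_\C-\Delta_\C^\cl\le A_k$, and for regular constraints
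\[
\kappa_\C(\eps)-\Delta_\C^\cl(\eps)\le\eps\log k+o(\eps).
\]
The latter estimate also holds for $\Omega_\C^\cl$ if each $H_i$ satisfies \eqref{gibbs}.

In Example~\ref{ex}(c), Corollary~\ref{C1}(B) gives $\Omega_\C(\eps)=\Delta_\C(\eps)=\kappa_\C(\eps)$ for small $\eps$. On the other hand, by \eqref{ex1} and \eqref{ex2},
\[
\Omega_\C^\cl(\eps)\le\Delta_\C^\cl(\eps)\le\kappa_\C(\eps)-\eps\log k+O(\eps^2).
\]
Hence both differences equal $\eps\log k+o(\eps)$. \qed

\end{document}
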